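# Playing Strength on P-Games: A Power Law, and an Alternative to Minimaxing That Attains It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Decision procedures for game trees have mostly been analyzed one move at a time. For whole games between players of limited resources, the evidence is mainly experimental. Strength grows regularly with computing time, yet on the pathological P-games studied by Nau, a procedure that makes better decisions than minimaxing wins hardly more games.*

*This paper analyzes whole P-games, that is, b-ary trees of depth k with independent win/loss leaves at the critical probability. Let R be the branching factor of alpha-beta on these trees. First, suppose that the players may read N and M leaves, where $N\le M\le R^k$, and that both use their budgets optimally. We show that the weaker player wins with probability $(N/M)^\alpha$, up to a factor $O(\sqrt{1+\ln(M/N)})$, where $\alpha=\ln b/(2\ln R)>\frac12$. Second, minimaxing with random tie-breaking attains only the exponent $\frac12$, whereas a first-order form of the product rule attains $\alpha$. Third, for budgets exponential in k, free use of Nau's evaluation function at heights two and above does not change $\alpha$.*

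## 1. Introduction

A game playing program is judged by the games it wins. Experiments beginning with Thompson's [19] have shown that its rating grows roughly linearly with the logarithm of its search time, although the gains may diminish [6]. Equivalently, the odds of winning are about a power of the ratio of the two players' resources. Jones [5] and Neumann and Gros [13] found laws of the same form for the computation used in training.

The theory of game tree search has concentrated on other quantities. Pearl [15] found the cost of solving a random game tree by alpha-beta, and Tarsi [18] proved that cost optimal. Nau [10, 11] and Pearl [16] studied the probability that a single decision is correct. On the random trees called P-games, they found that deeper minimaxing can lower this probability, a phenomenon known as *pathology*.

Nau [11] also met the difference between deciding well and winning. He tested Pearl's proposal to back up values by multiplying them as probabilities. This product rule made better decisions than minimaxing on P-games, but won only about half of a tournament against it. He mentioned Pearl's suggestion that minimaxing may be better at exploiting mistakes, saw no good way to measure this, and observed that the product rule does not admit alpha-beta pruning. Nau, Purdom and Tzeng [12] ran further tournaments and pointed out the need for pruning procedures. Reibman and Ballard [17] and Baum [1] proposed back-up rules for imperfect players. To our knowledge, no earlier work bounds how often the *best possible* procedure wins when both players have limited time.

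The main purpose of this paper is to answer that question for P-games. Each player may read a limited number of leaves during the game and is otherwise unrestricted. If one budget is $r$ times the other, and neither exceeds the expected cost of solving the whole game, then under optimal play the weaker player wins with probability $r^{-\alpha}$, up to a factor $O(\sqrt{1+\ln r})$. The exponent is explicit. For binary games it is about $0.720$, which is asymptotically 87 Elo points per doubling.

We also determine how to attain this exponent. A player who minimaxes as soon as he can afford to solve the position, and breaks ties at random, has exponent $\frac12$ for every branching factor. This is 60 points per doubling. A player who applies the product rule to slightly hedged exact values, keeping only the first-order term, has exponent $\alpha$. That term can be computed at the cost of alpha-beta, up to a constant factor.

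Finally, we admit Nau's evaluation function. When the search depths are at least a fixed fraction of the length of the game, we show that his tournament must be nearly tied, and we find the asymptotic probability that a shallower player beats a deeper minimaxer. When the budgets are exponential in the length of the game, the evaluation function leaves $\alpha$ unchanged.

Definitions are given in Section 2, and the main theorem in Section 3. Section 4 compares the two players, Section 5 treats the evaluation function, and Section 6 discusses the results. The proofs are in Appendix A.

## 2. Preliminaries

We first fix the games and the strategies to be considered. The integer $b\ge2$ is fixed throughout. The letters $c$ and $C$ denote positive constants, which may change from line to line and depend only on $b$ unless otherwise stated.

Let $w$ be the solution in $(0,1)$ of $w=(1-w)^b$. This is the number $w(b)$ of [11], and $w<\frac12$. Put

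$$R=\frac{1-w}{w}=(1-w)^{-(b-1)},\qquad \alpha=\frac{\ln b}{2\ln R}. \tag{2.1}$$

Since $1-w=1-(1-w)^b<bw$, we have $R<b$. Since $R=(1+1/R)^{b-1}\ge1+(b-1)/R$, we have $R^2\ge R+b-1>b$. Hence

$$\sqrt b<R<b,\qquad \tfrac12<\alpha<1. \tag{2.2}$$

A *P-game* of depth $k\ge1$ is played on the complete $b$-ary tree of depth $k$. The players alternately move from the current node to one of its children. The *height* of a node is its distance from the leaves. Each leaf, independently, is a win for the player who moves to it with probability $w$, and otherwise a win for his opponent. This assignment is the *board*.

Let $v(g)=1$ if $g$ is a forced win for the player who moves to $g$, and $v(g)=0$ otherwise. We call $g$ a *win node* or a *loss node* accordingly. Then

$$v(g)=\prod\{1-v(g')\mid g'\text{ is a child of }g\}, \tag{2.3}$$

so every node is a win node with probability $w$.

On these trees alpha-beta reduces to the procedure SOLVE, which evaluates the children of a node from left to right and stops at the first win node. It searches the $i$th child with probability $(1-w)^{i-1}$, and these probabilities sum to $R$. At height $h$ it therefore reads $R^h$ leaves on average [15].

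The players, called S (strong) and W (weak), do not initially see the board. A *strategy* is a randomized procedure that sees all moves, may read any leaves it chooses, and remembers everything. Its readings and its coins are private. It has *budget* $N$ if it reads at most $N$ leaves in the whole game, for every board and every sequence of opposing moves. All other computation is free.

Either player may move first, and all results hold in both cases. An *S-height* is a height in $\{0,\dots,k\}$ of the parity at which S is to move. A win node at an S-height is thus a forced win for W.

If W has budget $N$ and S has budget $M$, the choice of strategies is a finite zero-sum game. Let $V(N,M)$ be its value, the probability that W wins when both choose optimally.

## 3. A New Theorem about Playing Strength

In what follows,

$$r=M/N,\qquad L=\sqrt{1+\ln r}.$$

**Theorem 3.1.** *For P-games of any depth $k$, and all budgets with $1\le N\le M\le R^k$,*

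$$c\,(Lr)^{-\alpha}\le V(N,M)\le C\,(L/r)^{\alpha}. \tag{3.1}$$

**Proof.** The proof is in Appendix A.

The Elo difference corresponding to a winning probability $V$ is $400\log_{10}((1-V)/V)$.

**Corollary 3.2.** *Under the same hypotheses, as $r\to\infty$ the Elo difference between optimal players is*

$$400\,\alpha\log_{10}r+O(\log\log r),$$

*uniformly in $N$ and $k$.*

**Proof.** Take logarithms in (3.1).

Thus a large factor in computing time is worth nearly the same at every level of play, until the stronger player can solve the game. Table 1 gives some values.

TABLE 1. The exponent $\alpha$, and the asymptotic gain in Elo points per doubling of the budget. The last column comes from Theorem 4.3

| $b$ | $R$ | $\alpha$ | Optimal play | Minimaxing |
|---|---|---|---|---|
| 2 | 1.62 | 0.720 | 86.7 | 60.2 |
| 3 | 2.15 | 0.719 | 86.5 | 60.2 |
| 10 | 5.06 | 0.710 | 85.5 | 60.2 |
| 35 | 12.83 | 0.697 | 83.9 | 60.2 |

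The exponent arises as follows. A budget of $R^h$ suffices to solve positions of height about $h$. So W must make about $\frac12\log_Rr$ moves during which S knows who is winning and W does not. If W has a forced win, a random move preserves it with probability at least $1/b$. The product of these probabilities is $r^{-\alpha}$.

The upper bound requires two further facts. One is that S can hold W to this worst case within his own budget. The other is that W cannot do much better than to guess, although he may spread his readings over many subtrees and may draw inferences from the moves of an informed opponent.

## 4. Two Players

This section describes a minimaxing player and a player who attains the upper bound in Theorem 3.1.

### 4.1. Descriptions of the players

The player $\mathrm{MM}(H)$ moves uniformly at random at heights above $H$. At heights at most $H$ he applies SOLVE to each child and chooses uniformly among those of greatest value. The latter is minimaxing to the end of the game, with ties broken as in [11].

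The second player differs only in lost positions. Let $d\le H$ be S-heights. Give each node $u$ of height $d$ the value $\mathrm{pe}(u)=(1-\varepsilon)v(u)$, as though W might fail to convert a forced win with a small probability $\varepsilon$. Back these values up by the product rule, which is called *probability estimation* in [11]:

$$\mathrm{pe}(g)=\prod\{1-\mathrm{pe}(g')\mid g'\text{ is a child of }g\}.$$

By induction, $\mathrm{pe}(g)=v(g)$ wherever S has a forced win. Wherever W has a forced win, $|\mathrm{pe}(g)-v(g)|=\varepsilon z(g)+O(\varepsilon^2)$, where

$$z(g)=\begin{cases}1,& g\text{ is a win node of height }d,\\ \sum\{z(g')\mid g'\text{ is a child of }g\},& g\text{ is a win node above height }d,\\ z(g'),& g\text{ is a loss node whose only win child is }g',\\ 0,& g\text{ is a loss node with several win children.}\end{cases}\tag{4.1}$$

So $z(g)$ counts the lines from $g$ to height $d$ along which W has exactly one winning move at each turn, and plays it. It is positive exactly when the conspiracy number of McAllester [9], taken relative to height $d$, equals one.

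The player $\mathrm{PE}(H,d)$ takes the side of S and behaves as $\mathrm{MM}(H)$, with one exception. If he has no winning move at a height in $(d,H]$, he chooses uniformly among the children with the greatest $z$. Preferring moves that give the opponent chances to err is an old idea (see [17]). Our concern is its cost and its exact worth.

A player is *cut off at $M$* if, after reading $M$ leaves, he makes all remaining moves uniformly at random.

### 4.2. Pruning

To compute $z$, PE applies SOLVE to the children of each node that he meets in the recursion (4.1). This recursion branches only at every second level, which makes it cheap.

**Theorem 4.1.** *Let $H\le k$ and $t>0$. Against any opponent, even one who sees the whole board, $\mathrm{MM}(H)$ reads more than $tR^H$ leaves in the whole game with probability at most $Ce^{-ct^2}$. The same holds for $\mathrm{PE}(H,d)$, even if $d$ is changed from move to move.*

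### 4.3. Results about the players

**Theorem 4.2.** *Let $d\le H$ be S-heights, let $n=(H-d)/2$, and let W use any strategy with budget $N$. Then*

$$\Pr[\text{W beats }\mathrm{MM}(H)]\le e^{CN/R^d}\,w\,R^{-n},$$

$$\Pr[\text{W beats }\mathrm{PE}(H,d)]\le e^{CN/R^d}\,\frac{b}{b-R}\,w\,b^{-n}.$$

The second bound, with Theorem 4.1, gives the upper bound in Theorem 3.1. The first gives a smaller exponent, and for MM that exponent is exact.

**Theorem 4.3.** *Let $1\le N\le M\le R^k$.*

(1) *For a suitable $H$ with $R^H\le M$, the player $\mathrm{MM}(H)$, cut off at $M$, loses to each strategy of budget $N$ with probability at most $C(L/r)^{1/2}$.*

(2) *Some strategy of budget $N$ wins with probability at least $c(Lr)^{-1/2}$ against $\mathrm{MM}(H)$, cut off or not, for every S-height $H$ with $R^H\le M$.*

Thus, to lose as rarely as PE does with budget ratio $r$, MM needs the ratio $r^{2\alpha+o(1)}$. In binary games this is about $r^{1.44}$.

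## 5. Can an Evaluation Function Help?

The players of [11] use the function $e_1(g)$, the fraction of leaves below $g$ that are wins for the player who moves to $g$. At heights 0 and 1 this function determines $v(g)$. At all other heights it is determined by the *counts*, by which we mean the numbers of win leaves below the nodes of height 2. In this section both players receive all the counts free of charge.

### 5.1. Contests at fixed search depth

Say that a player has *horizon* $h$ if two conditions hold. Above height $h$, his moves depend only on the counts, the earlier moves and his coins. At heights at most $h$, he takes a winning move whenever one exists. A depth $D$ search with $e_1$ has horizon $D+1$, whether it uses minimaxing or the product rule.

**Theorem 5.1.** *There is a $\theta<1$, depending only on $b$, such that the following hold for every $A\ge1$, with implied constants depending on $b$ and $A$.*

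(1) *If both players have horizon $h$, and $h\le k\le Ah$, then the player to move at height $h$ wins with probability $1-w+O(\theta^h)$. Hence if each takes each side equally often, each expects to win a fraction $\frac12+O(\theta^h)$ of the games.*

(2) *Let $d\le H$ be S-heights, with $k\le Ad$. If S uses a depth $H$ minimax search with $e_1$ and random tie-breaking, and W is any player with horizon $d$, then W wins with probability*

$$w\,R^{-(H-d)/2}\,(1+O(\theta^d)).$$

Part (1) shows that, for deep searches, no better back-up rule could have turned the tournament of [11] into a clear victory. Part (2) concerns the same minimax player whose single decisions were found there to be pathological. Every two additional levels of search divide his probability of losing by about $R$.

### 5.2. Contests at fixed budget

A player might also use the counts to decide which leaves to read. This does not affect the exponent. Nor do the players need to know each other's budgets.

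**Theorem 5.2.** *Fix $0<\beta<\gamma<1$, and let $N=\lfloor R^{\beta k}\rfloor$ and $M=\lfloor R^{\gamma k}\rfloor$. If both players receive the counts, then under optimal play W wins with probability $r^{-\alpha+o(1)}$ as $k\to\infty$. Each player can secure his side of this estimate by a strategy that uses neither the counts nor the opponent's budget.*

## 6. Summary and Discussion

We have studied two questions about P-games: how much computation is worth in a whole game, and how it should be spent.

### 6.1. Pathology and playing strength

Since deeper search wins more games of chess, it is natural to infer that chess is not pathological. Theorems 3.1 and 5.1 show that such an inference is unsafe. In P-games, the standard example of pathology, ratings grow linearly with search depth and with the logarithm of the budget.

The gain here comes from seeing the end of the game first. We do not claim that this is the main source of strength in chess, and the results do not cover games with dependent leaves, such as the N-games of [11]. The exact logarithmic factor in (3.1) is also left open.

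### 6.2. An alternative to minimaxing

MM and PE have the same probability of correct decision at every height, and both cost $O(R^H)$. Yet their probabilities of losing differ by a power of $r$. The probability of correct decision misses this because it ignores lost positions.

The exponent measures the ability to exploit mistakes, as was asked in [11], and by this measure the hedged product rule is optimal. The hedging is essential, since on exact values the product rule coincides with minimaxing. PE may equally be regarded as a tie-breaking rule for minimaxing, and Theorem 4.3 concerns random tie-breaking only.

## Appendix A

For use in Section 5, the first three lemmas allow more general boards. For a distribution on boards, write $q(g)=\Pr[v(g)=1]$. Let $0\le\delta\le w/2$. Call the distribution *$(m,\delta)$-regular* if the subtrees rooted at height $m$ are independent and $|q(g)-w|\le\delta$ at all heights at least $m$. In that case put

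$$T_h=(1-w+\delta)^{-(b-1)(h-m)}\qquad(h\ge m).$$

A P-game is $(0,0)$-regular, with $T_h=R^h$.

Consider a deterministic procedure that reads leaves adaptively and then halts. Let $\nu(g)$ be the number of leaves that it reads in the subtree of $g$, and let $p(g)=\Pr[v(g)=1\mid\text{its readings}]$. Conditioning on the readings only fixes certain leaves, so the subtrees rooted at height $m$ remain independent.

For P-games the first lemma is, up to a constant, a case of the two-function inequality of O'Donnell, Saks, Schramm and Servedio [14]. We give a direct proof.

**Lemma A.1.** *For an $(m,\delta)$-regular distribution and a node $g$ of height $h\ge m$,*

$$E(p(g)-q(g))^+=E(q(g)-p(g))^+\le E\nu(g)/T_h.$$

**Proof** (by induction on $h$). The equality holds because $Ep(g)=q(g)$. If $h=m$, the inequality holds because $p(g)=q(g)$ whenever $\nu(g)=0$. If $h>m$, let $p_i$ and $q_i$ be the values at the children of $g$. Then

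$$q(g)-p(g)\le\prod_i(1-q_i)-\prod_i(1-\max(p_i,q_i))\le(1-w+\delta)^{b-1}\sum_i(p_i-q_i)^+.$$

Take the expectation of the positive part and apply the induction hypothesis. ∎

The next lemma says that a budget of $T_d$ reveals only a bounded amount about *all* the values at height $d$ together, however many there are. Its product supermartingale comes from work on direct product theorems, by Drucker [3] and, with discounted scores, in [2, 4].

**Lemma A.2.** *Let the distribution be $(m,\delta)$-regular, let $d\ge m$, and let $x$ be the vector of values at height $d$. Let $\{\varphi_i\}$ be a finite family of nonnegative functions of $x$. If a procedure reads at most $N$ leaves and then selects an index $I$, then*

$$E\varphi_I(x)\le e^{CN/T_d}\max_iE\varphi_i(x).$$

**Proof.** For $u$ of height $d$, put

$$\Lambda_u=\max\left(\frac{p(u)}{q(u)},\frac{1-p(u)}{1-q(u)}\right),\qquad s_u=\frac{4\nu(u)}{wT_d},\qquad \mu=2\ln\frac4w.$$

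The coordinates of $x$ are independent both before and after the readings. Hence the readings multiply the probability of each $x$ by at most $\prod_u\Lambda_u$, and it suffices to prove that $E\prod_u\Lambda_u\le e^{CN/T_d}$.

Both $q(u)$ and $1-q(u)$ are at least $w/2$. So $1\le\Lambda_u\le2/w$ and $\Lambda_u-1\le(2/w)|p(u)-q(u)|$. By Lemma A.1, every procedure satisfies

$$E[\Lambda_u-s_u]\le1. \tag{A.1}$$

We claim that every procedure also satisfies

$$E[\Lambda_ue^{-\mu s_u}]\le1. \tag{A.2}$$

Let primes refer to the same procedure, halted just before any reading that would make $s_u$ exceed $\frac12$. There are two cases.

*Case 1.* The original procedure ends with $s_u\le\frac12$. Then the two procedures agree. Since $\mu\ge2$, we have $e^{-\mu s_u}\le1-s_u$, and so $\Lambda_ue^{-\mu s_u}\le\Lambda_u'-s_u'$.

*Case 2.* It ends with $s_u>\frac12$. Then $\Lambda_ue^{-\mu s_u}\le(2/w)e^{-\mu/2}=\frac12\le\Lambda'_u-s'_u$.

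Thus (A.2) follows from (A.1) for the halted procedure.

For a set $\tau$ of readings in the subtree of $u$, let $U_u(\tau)$ be the maximum of $E[\Lambda_ue^{-\mu s_u}\mid\tau]$ over all ways of continuing to read in that subtree. By (A.2), $U_u(\emptyset)\le1$. Since halting is allowed, $U_u$ is at least the current value of $\Lambda_ue^{-\mu s_u}$. Since any next reading is allowed, such a reading cannot increase $U_u$ in conditional expectation.

Each reading of the given procedure changes one factor of $\prod_uU_u$, and its conditional distribution depends only on the readings in that subtree. The product is therefore a supermartingale, and

$$E\prod_u\Lambda_ue^{-\mu s_u}\le1.$$

Since $\sum_us_u\le4N/(wT_d)$, the lemma follows. ∎

Let $d$ be an S-height. Say that W *survives* if the play reaches a win node of height $d$. Suppose that the probabilities of S's moves above height $d$ depend only on the current node and $x$. For $u$ of height $d$, define

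$$\varphi_u(x)=v(u)\times(\text{the product of the probabilities of S's moves on the path to }u).$$

Let $J$ be the number of moves that S makes above height $d$.

**Lemma A.3.** *In this situation, if the distribution is $(m,\delta)$-regular with $m\le d$, and W has budget $N$, then*

$$\Pr[\text{W survives}]\le e^{CN/T_d}\,b^J\max_uE\varphi_u.$$

**Proof.** Fix W's coins. For each $a\in\{1,\dots,b\}^J$, run W against the fixed sequence of moves $a$. This is a procedure that reads at most $N$ leaves and selects a node $u(a)$ of height $d$. Given the board, the probability that S plays $a$ and W survives is $\varphi_{u(a)}(x)$. Apply Lemma A.2 and sum over $a$. ∎

**Lemma A.4.** *In a P-game, let $d\le H$ be S-heights and $n=(H-d)/2$. Let W move uniformly at random above height $d$. Given that the node reached at height $H$ is a win node, W survives with probability $R^{-n}$ against $\mathrm{MM}(H)$, and with probability at most $b^{-n}\,b/(b-R)$ against $\mathrm{PE}(H,d)$.*

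**Proof.** Neither player ever gives up a forced win, so W survives only if all $n$ of his moves are to win nodes. The children of a win node are independent loss nodes. The number of win children of a loss node has mean $\lambda$ and equals one with probability $\kappa$, where

$$\lambda=\frac{bw}{1-w}=\frac bR>1,\qquad \kappa=\frac{bw(1-w)^{b-1}}{1-w}=\frac b{R^2}<1.$$

Against MM, each move of W therefore succeeds with conditional probability $\lambda/b=1/R$.

For PE, consider a node $g$ of height $d+2i$, conditioned to be a win node. Let $\zeta_i=\Pr[z(g)=0]$. By (4.1), $\zeta_0=0$ and $\zeta_{i+1}=f(\zeta_i)$, where

$$f(\zeta)=(1-\kappa+\kappa\zeta)^b.$$

Let $\zeta^*$ be the least fixed point of $f$ in $[0,1]$. Then $\zeta^*>0$, $\zeta_i\le\zeta^*$, and $f(\zeta)>\zeta$ on $[0,\zeta^*)$. By convexity, $f'(\zeta_i)\le f'(\zeta^*)\le1$. Since $b\kappa=\lambda^2$, this says that

$$(1-\kappa+\kappa\zeta_i)^{b-1}\le\lambda^{-2}. \tag{A.3}$$

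Let $Y(g)$ be $b^i$ times the probability, given the board, that W survives from $g$. Let $y_i=EY(g)$, so that $y_0=1$. If $z(g)>0$, then PE leaves W exactly one winning move at every turn, and $Y(g)=1$.

Now let $g$ have height $d+2i+2$. If $z(g)=0$, all children have $z=0$ and PE chooses uniformly. By symmetry we may compute as though he chose the first child. The sum of $Y$ over the win children of that child has mean $\lambda y_i$. Independently, the other $b-1$ children all have $z=0$ with the probability bounded in (A.3). Hence

$$y_{i+1}\le1+\lambda y_i\lambda^{-2}=1+y_i/\lambda,$$

and so $y_n\le\lambda/(\lambda-1)=b/(b-R)$. ∎

**Proof of Theorem 4.2.** Above height $d$, the move probabilities of both players depend only on the current node and $x$. Below it they play perfectly, so W wins only if he survives.

The board distribution and these move probabilities are invariant under permutations of the children of any node. Hence $E\varphi_u$ is the same for all $u$, and $b^JE\varphi_u$ equals the probability that a randomly moving W survives. Such a W reaches a win node at height $H$ with probability $w$. Now apply Lemmas A.3 and A.4. ∎

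For Theorem 4.1 we must show that an opponent cannot use a long opening to steer into an expensive position.

**Lemma A.5.** *Let the nodes of height $h$ be marked independently, each with probability $\eta>0$. If one player moves uniformly at random above height $h$, then the play reaches a marked node with probability at most $C\sqrt\eta$, even if his opponent sees all the marks.*

**Proof.** Given the marks, let $F(g)$ be the greatest probability of reaching one from $g$. This is an average over the children at one player's nodes, and a maximum at the other's. One level increases $EF$ by at most a factor $b$, so it suffices to bound $EF_n$, where $F_n$ is the value at a node of height $h+2n$.

Since a maximum is at most a sum, $b^nF_n$ is at most the number of marked descendants. Let $n_0$ be the greatest integer with $b^{2n_0}\eta\le1$. For $n\le n_0$ we get $EF_n\le b^n\eta\le\sqrt\eta$.

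Put $\psi_n=\ln E\exp(b^nF_n)$. The same comparison gives $\psi_{n_0}\le(e-1)b^{2n_0}\eta\le2$. For $b$ independent copies of a variable $F$ and any $t>0$,

$$Ee^{t\max}\le b\,Ee^{tF},\qquad Ee^{bt\cdot\text{average}}=(Ee^{tF})^b.$$

Hence $\psi_{n+1}\le b(\psi_n+\ln b)$. For $n\ge n_0$, Jensen's inequality now gives

$$EF_n\le b^{-n}\psi_n\le b^{-n_0}(2+2\ln b)\le C\sqrt\eta.\qquad∎$$

**Proof of Theorem 4.1.** Let $\mathrm{cost}(g)$ be the number of leaves that SOLVE reads at a node $g$ of height $h$. We first prove a tail bound of a kind due to Karp and Zhang [7].

Expose $v(g)$. Then, for each nonleaf node $u$ of its subtree in breadth-first order, expose the values of the children of $u$. At each time the unexposed subtrees are independent, each conditioned only on its root value, and the exposed values determine which of them SOLVE enters. So the step for $u$ affects the conditional expectation of $\mathrm{cost}(g)$ only through that of $\mathrm{cost}(u)$.

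Every pattern of values of the children of $u$ has probability at least $w^b$. If $u$ is $j$ levels below $g$, the change is therefore at most $R^{h-j}/w^b$. The first step causes a change of at most $R^h/w$. The squares of these bounds sum to at most $C\sum_jb^jR^{2(h-j)}\le CR^{2h}$, by (2.2). Azuma's inequality gives

$$\Pr[\mathrm{cost}(g)>(1+t)R^h]\le e^{-ct^2}. \tag{A.4}$$

Mark a node of height $H$ if, for some $j\ge0$, a node $j$ levels below it has cost greater than $t(j+1)R^{H-j}$. For $t$ above a constant, (A.4) bounds the probability of a mark by

$$\sum_jb^je^{-ct^2(j+1)^2}\le2e^{-ct^2}.$$

By Lemma A.5, the play reaches a marked node with probability at most $Ce^{-ct^2}$.

Suppose that it reaches an unmarked node. The recursion (4.1) meets at most $b^{(i+1)/2}$ nodes $i$ levels below the current position, and solves the $b$ children of each. Summing over the positions, at heights $H-j$, either player reads at most

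$$\sum_{j\ge0}\sum_{i\ge0}b^{(i+1)/2}\cdot b\cdot t(i+j+2)R^{H-i-j-1}\le CtR^H$$

leaves, again by (2.2). Rescaling $t$ proves the theorem for large $t$, and enlarging $C$ covers the rest. ∎

**Proof of Theorems 3.1 and 4.3.** Let $t=BL$, where $B>1$ is a constant. Since $L\le r$, we may choose $B$ so large that the probability $Ce^{-ct^2}$ in Theorem 4.1 is at most $\varepsilon_0/(tr)$ for all $r\ge1$, where $\varepsilon_0\in(0,1]$ is any prescribed constant.

*Upper bounds.* If $r\le R^4t$, the bounds are trivial. Otherwise let $d$ be the least S-height with $R^d\ge N$, and let $H$ be the greatest S-height with $tR^H\le M$. These exist, and

$$R^{H-d}\ge r/(R^4t)>1.$$

Let S use $\mathrm{PE}(H,d)$, cut off at $M$. The cut-off matters with probability at most $1/r$. Since $b^{1/2}=R^\alpha$, Theorem 4.2 shows that W wins with probability at most

$$CR^{-\alpha(H-d)}+1/r\le C(L/r)^\alpha.$$

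For $\mathrm{MM}(H)$ the same argument applies, with $\frac12$ in place of $\alpha$.

*Lower bounds.* Now let $d$ be the greatest nonnegative integer with $tR^d\le N$, or $d=0$ if there is none. Then $d<k$ and $R^d\ge N/(Rt)$. Let W use $\mathrm{MM}(d)$, cut off at $N$. Since $\mathrm{MM}(0)$ reads nothing, the cut-off matters with probability at most $\varepsilon_0/(tr)$ in either case. We first ignore it.

Let S have budget $M$. Let $H$ be the least S-height with $R^H\ge2M/w$, or the greatest S-height if there is none. Then $H\ge d$ and $R^H\le CM$. Let $g$ be the node reached at height $H$.

In the second case S has not yet moved, so $g$ is a win node with probability $w$. In the first case, fix both players' coins. Then $g$ is selected by a procedure that reads at most $M$ leaves. Summing Lemma A.1 over the nodes $u$ of height $H$ gives

$$\Pr[v(g)=1]=Ep(g)\ge w-\sum_uE(w-p(u))^+\ge w-M/R^H\ge w/2. \tag{A.5}$$

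From height $H$ on, W makes at most $(H-d)/2$ random moves and then plays perfectly. Each random move preserves a forced win with probability at least $1/b$, whatever the board and the history. So W wins with probability at least

$$\tfrac w2\,b^{-(H-d)/2}\ge c(tr)^{-\alpha},$$

where $c$ does not depend on $B$. Taking $\varepsilon_0\le c/2$ absorbs the cut-off and proves (3.1).

Suppose instead that S uses $\mathrm{MM}(H)$, with $R^H\le M$. Let $d'$ be the least S-height with $d'\ge d$. While W holds a forced win, S moves uniformly at random, whether cut off or not. By Lemma A.4, W wins with probability at least

$$wR^{-\max(H-d',0)/2}\ge c(tr)^{-1/2}.$$

W's cut-off is absorbed as before. ∎

We turn to the counts. From now on $q(g)=\Pr[v(g)=1\mid\text{counts}]$. The variance recursion in the next proof is of the kind used by Martin and Stasiński [8] to study endogeny.

**Lemma A.6.** *There is a $\theta_1<1$, depending only on $b$, with the following property. For every $A\ge1$, if $k/A\le m\le k$, then with probability $1-O(b^{-k})$ the distribution of the board given the counts is $(m,\theta_1^m)$-regular. The implied constant depends on $b$ and $A$.*

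**Proof.** We may assume that $m$ is large. Given the counts, the subtrees at any height $h\ge2$ are independent, so $q$ obeys the product rule above height 2. Its mean is $w$, and its variance $\sigma_h^2$ at height $h$ satisfies

$$\sigma_{h+1}^2=((1-w)^2+\sigma_h^2)^b-w^2.$$

The right side is a strictly convex function of $\sigma_h^2$, with fixed points $0$ and $w(1-w)$.

A node of height 2 with exactly $b$ win leaves is a win node if they lie under different children, and a loss node otherwise. So the counts do not determine its value, and $\sigma_2^2<w(1-w)$. Hence $\sigma_h\to0$. Since $q$ is bounded, for each fixed $n\ge2$ the norm $a_h=\|q(g)-w\|_n$ at height $h$ also tends to zero.

Fix $\sqrt b/R<\rho<\theta_1<1$. At height $h+\ell$, the variable $q(g)-w$ is a multilinear polynomial in the $b^\ell$ independent centered variables $q(u)-w$ at height $h$. Its constant term is zero and its linear coefficients are $(-1/R)^\ell$. By independence, each monomial of higher degree has norm at most $a_h^2$. The Marcinkiewicz–Zygmund inequality bounds the norm of the sum of these variables by $K_nb^{\ell/2}a_h$, where $K_n$ depends only on $n$. Therefore

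$$a_{h+\ell}\le K_n(\sqrt b/R)^\ell a_h+C_\ell a_h^2.$$

Choose $\ell$ with $K_n(\sqrt b/R)^\ell\le\rho^\ell/2$. Then $a_{h+\ell}\le\rho^\ell a_h$ for large $h$, and so $a_h\le C_n\rho^h$.

By Markov's inequality, the probability that $|q(g)-w|>\theta_1^m$ at some node of height at least $m$ is at most $2b^kC_n^n(\rho/\theta_1)^{nm}$. For $n$ large enough in terms of $A$, this is $O(b^{-k})$. ∎

**Proof of Theorem 5.1.** (1) The winner is determined by $v(g)$, where $g$ is the node reached at height $h$. This node depends only on the counts and the coins. By Lemma A.6 with $m=h$,

$$\Pr[v(g)=1]=Eq(g)=w+O(\theta_1^h+b^{-k}).$$

(2) We may assume that $d$ is large. Put $n=(H-d)/2$. Fix counts that give a $(d,\theta_1^d)$-regular distribution. Fix also W's coins and those used by S above height $H$. Then the node reached at height $H$ is determined, and each of the $b^n$ sequences of S's next $n$ moves determines a path to a node $u$ of height $d$.

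W can win along this path only if $u$ is a win node and the $n(b-1)$ alternatives to S's moves are all loss nodes. On that event, S follows the path with probability $b^{-n}$, and W then wins. These nodes have disjoint subtrees, so the event has probability

$$w(1-w)^{n(b-1)}(1+O(k\theta_1^d))=wR^{-n}(1+O(k\theta_1^d)).$$

Sum over the $b^n$ paths. The remaining counts contribute $O(b^{-k})=R^{-n}O(b^{-d/2})$. Both parts follow for any $\theta$ with $\max(\theta_1,b^{-1/2})<\theta<1$. ∎

**Proof of Theorem 5.2.** Fix a small $\varepsilon>0$, and put $m=\lceil\varepsilon k\rceil$ and $\delta=\theta_1^m$. The strategies will not depend on $\varepsilon$. Except with probability $O(b^{-k})$, the counts give an $(m,\delta)$-regular distribution, and for large $k$ it has $T_h\ge R^{h-m}/2$ whenever $m\le h\le k$. We use Theorem 4.1 with $t=k$, so cut-offs also have probability $O(b^{-k})$. Both errors are negligible beside $r^{-\alpha}$, which is of order $b^{-(\gamma-\beta)k/2}$.

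*Lower bound.* Let W use $\mathrm{MM}(d)$, cut off at $N$, where $d$ is the greatest integer with $kR^d\le N$. Let $H$ be the least S-height with $H\ge\gamma k+2m$. Given regular counts, the argument of (A.5) shows that the node reached at height $H$ is a win node with probability at least $w-\delta-M/T_H\ge w/2$. So W wins with probability at least

$$c\,b^{-(H-d)/2}=b^{-(\gamma-\beta+2\varepsilon)k/2-o(k)}.$$

*Upper bound.* Let $H$ be the greatest S-height with $kR^H\le M$. Put $\ell=2\lceil\sqrt k\rceil$ and $H_i=H-i\ell$. Let S move at random above height $H$, follow $\mathrm{PE}(H_i,H_{i+1})$ in the stage from $H_i$ to $H_{i+1}$, and follow MM after the last complete stage. Cut him off at $M$.

Let $d$ be the least $H_i$ with $H_i\ge\beta k+m$. Then $N/T_d\le2$, and Lemma A.3 gives, for regular counts,

$$\Pr[\text{W survives}\mid\text{counts}]\le Cb^J\max_uE[\varphi_u\mid\text{counts}]. \tag{A.6}$$

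Fix $u$. For each stage above $d$, take the nodes at the bottom of the stage that descend from the path to $u$ at the top of the stage, but are not on that path. These nodes and $u$ number at most $kb^\ell$ and have disjoint subtrees. Their values determine $\varphi_u$. Therefore, for large $k$,

$$E[\varphi_u\mid\text{counts}]\le(1+\delta/w)^{kb^\ell}E\varphi_u\le2E\varphi_u.$$

As in the proof of Theorem 4.2, $b^JE\varphi_u$ is the probability that a randomly moving W survives. The node that such a W reaches at height $H_i$ depends only on coins and on the values at that height. If it is a win node, its subtree is thus a P-game conditioned on that value. Applying Lemma A.4 to each of the $O(\sqrt k)$ stages bounds (A.6) by

$$e^{O(\sqrt k)}\,b^{-(H-d)/2}=b^{-(\gamma-\beta-\varepsilon)k/2+o(k)}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎
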